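\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sequential Confidence Sets under Delayed Feedback:\\ The Price of the Forecast Horizon Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
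\maketitle

\begin{abstract}
The coverage or loss of an $h$-step forecaster is naturally measured by the running average of its conditional means, each taken at the forecast origin. Existing finite-sample confidence sequences for this moving target split the data into $h$ residue classes, which multiplies their width by at least $\sqrt h$. Finding a tight confidence sequence has been an open problem. We show that for short-range dependent data the optimal factor is asymptotically $\pi^{-1}\log h$. The upper bound is a new empirical-Bernstein inequality whose intrinsic time is computed from linearly filtered residuals. It holds for every bounded adapted process, uniformly in time. The matching lower bound applies to every valid procedure, even one that sees the whole filtration and receives independent data. For each fixed $h$, the worst factor over i.i.d.\ laws is exactly Landau's constant $\sum_{j<h}16^{-j}\binom{2j}{j}^2$. For a general spectrum, the best constant determined by the autocovariances solves an extremal problem for bounded analytic functions, and one procedure attains it adaptively. As a consequence, the time needed to certify coverage at a small margin grows as $\log^2h$ rather than $h$.
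\end{abstract}

\section{Introduction}

Forecasting systems usually predict several steps ahead. A day-ahead interval for an hourly series is issued $h=24$ steps before its outcome, and its reliability should be judged given what was known when it was issued. If $X_t\in[0,1]$ is a miscoverage indicator or a rescaled loss difference, this leads to the target
\begin{equation}\label{eq:target}
\bar\mu_t=\frac1t\sum_{s=1}^t\E[X_s\mid\G_{s-h}].
\end{equation}
\citet{LZ} use it to define which multi-horizon conformal pipelines are feasible. \citet{CR24} use it to compare lagged forecasters.

The difficulty is that the errors $X_s-\E[X_s\mid\G_{s-h}]$ are not martingale differences when $h>1$. They are martingale differences along each residue class modulo $h$, so one can build $h$ confidence sequences and add them. The resulting radius is at least $\sqrt h$ times the one-step radius, and certification takes $h$ times as long. This factor is paid even when the observations show no serial dependence. One might hope to remove it by estimating the long-run variance, as in the test of \citet{DM}.

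We show that the truth lies between these two answers. The factor $\sqrt h$ is unnecessary, but the long-run variance gives an invalid interval for \eqref{eq:target}. The correct factor is
\begin{equation}\label{eq:landau}
G_h=\sum_{j=0}^{h-1}\kappa_j^2=\frac{\log h}{\pi}+O(1),\qquad \kappa_j=4^{-j}\binom{2j}{j}.
\end{equation}
\citet{Landau} found this constant as the largest possible sum of the first $h$ Taylor coefficients of an analytic function bounded by one on the unit disc. It enters here because white noise can be written as a causal moving average of other shocks in many ways. These representations give the same law to the data but different values to \eqref{eq:target}, and a valid procedure must cover all of them.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove a filtered empirical-Bernstein inequality for \eqref{eq:target}. It gives closed-form confidence sequences and model confidence sets without splitting the data and without stationarity or mixing assumptions (Theorem~\ref{thm:valid}).
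\item We give a spectral formula for the resulting width on stationary data. For white noise the width is at most $G_h$ times the one-step width, to first order (Theorem~\ref{thm:upper} and Proposition~\ref{prop:dual}).
\item We prove matching lower bounds on the radius and the certification time of every valid procedure (Theorem~\ref{thm:lower}). The constants agree as $h\to\infty$ for every nondegenerate function of finitely many consecutive i.i.d.\ continuous outcomes. They agree at each fixed $h$ in the Gaussian limit.
\end{enumerate}

\section{Related Work}

\paragraph{Confidence sequences and model confidence sets.}
For $h=1$, \citet{Howard} give an empirical-Bernstein confidence sequence for \eqref{eq:target}. One-step confidence sequences underlie sequential forecast comparison \citep{CR24}, sequential model confidence sets \citep{SMCS}, and anytime-valid conformal prediction on streams \citep{Fang}. \citet{LZ} project them onto a coverage-constrained argmin and treat $h>1$ by adding $h$ residue-class boundaries. We keep their target and projection rule and replace the confidence sequence. Their certification lower bound concerns $h=1$.

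\paragraph{Inference for lagged forecasts.}
\citet{HZ} and \citet{AHZ} test hypotheses that restrict every $h$-step conditional distribution by combining residue classes. \citet{CR26} combine such processes through adjusters, and \citet{Grob} apply the residue-class approach to inflation forecasts. \citet[Appendix~E]{CR24} adapt it to tests about running averages. They state that a tight confidence sequence for \eqref{eq:target} is an open problem, and this is the problem we address.

\paragraph{Factorizations and noninvertible representations.}
The square root of $(1-z)^{-1}$ is Landau's device. It is also the optimal Toeplitz factorization for private continual counting \citep{FHU,DMPST}. The duality in Proposition~\ref{prop:dual} is classical \citep[Chapter~8]{Duren}. In econometrics, Blaschke products generate observationally equivalent shocks \citep{LR}, and noninvertible representations bound one-step predictability \citep{MRW}. Our proofs also use the martingale approximation of \citet{Gordin}, exp-concavity of squared loss \citep{KW}, and stitching \citep{Howard}. The new parts are the self-normalized inequality obtained from a factorization and the lower bound for arbitrary procedures.

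\section{Setup and Target}

Fix a horizon $h\ge1$ and a filtration $(\G_t)_{t\ge0}$, and write $\E_u=\E[\,\cdot\mid\G_{\max(u,0)}]$. Let $(X_t)_{t\ge1}$ be adapted with values in $[0,1]$. Define
\[
\mu_t=\E_{t-h}X_t,\qquad \bar\mu_t=\frac1t\sum_{s\le t}\mu_s,\qquad \bar X_t=\frac1t\sum_{s\le t}X_s,\qquad D_t=t(\bar X_t-\bar\mu_t).
\]
When $X$ is stationary, $\mu$ and $\sigma^2$ denote its mean and variance. Its long-run variance $\sigma_\infty^2$ is the sum of its autocovariances over all integer lags.

\subsection{Coverage constraints and loss differences}

In the setting of \citet{LZ}, pipeline $m$ issues a set $C_{mrt}$ for $Y_t$ under constraint $r$. The constraint has horizon $h_r$, tolerance $\tau_r\in(0,1)$ and exposure $a_{rt}\in[0,1]$. Both the set and the exposure are known $h_r$ steps in advance. Put
\[
X_{mrt}=\tau_r+a_{rt}\bigl(\one\{Y_t\notin C_{mrt}\}-\tau_r\bigr)\in[0,1].
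\]
Their delayed feasibility condition is then $\bar\mu_{mr,t}\le\tau_r$ for every $r$. The oracle set $\M_t^\star$ consists of the feasible pipelines with least observed cost $Q_{m,t}$. To compare two forecasters instead, take $X_t$ to be their bounded loss difference, rescaled to $[0,1]$.

\subsection{Optimal constants}\label{sec:constants}

To state optimality, we fix an observation model. The analyst sees real outcomes $(Y_t)_{t>-d}$, and
\[
\G_t=\sigma(Y_s:-d<s\le t),\qquad X_t=\phi(Y_{t-d},\dots,Y_t),
\]
for a known integer $d\ge0$ and Borel map $\phi$ into $[0,1]$. The analyst thus sees the whole filtration.

A \emph{level-$\delta$ radius} is an adapted process $(\varrho_t)$ such that $P'(\exists t:|\bar X_t-\bar\mu_t|>\varrho_t)\le\delta$ for every law $P'$ of the outcomes, where $\bar\mu_t$ is computed under $P'$. A \emph{level-$\delta$ certifier} for a threshold $\tau$ is a sequence of events $A_t\in\G_t$ such that $P'(\exists t:A_t\text{ occurs and }\bar\mu_t>\tau)\le\delta$ for every $P'$. Its \emph{settling time} is $T=\inf\{n:A_t\text{ occurs for all }t\ge n\}$.

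\begin{definition}[Radius and certification constants]\label{def:constants}
Let $P$ be a stationary ergodic law of the outcomes. Let $\mathsf R_h(P)$ be the infimum of all $L>0$ for which some radius, of some level $\delta<1$, satisfies
\[
\limsup_{t\to\infty}\frac{\varrho_t}{\sqrt{2t^{-1}\log\log t}}\le L\qquad P\text{-almost surely}.
\]
Let $\mathsf C_h(P)$ be the infimum of all $L>0$ with the following property. For every sufficiently small $\Delta>0$, there are level-$\delta$ certifiers for $\tau=\mu+\Delta$ whose settling times satisfy
\[
P\bigl(T_\delta\le 2L^2\Delta^{-2}\log(1/\delta)\bigr)\to1\qquad\text{as }\delta\to0.
\]
\end{definition}

The procedures in this definition may be tailored to $P$. The constant $\mathsf C_h$ also restricts intervals that are not centered at $\bar X_t$, because any upper confidence bound defines a certifier.

\section{Filtered Sequential Confidence Sets}

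\subsection{Filtered intrinsic time}

For a power series $F$, write $F_j$ or $[F]_j$ for its coefficients, and $\|F\|_1,\|F\|_2$ for their $\ell^1$ and $\ell^2$ norms. We write $F\equiv F'$ if the first $h$ coefficients agree.

A \emph{filter} is a real polynomial $q$ with $q_0=1$. Its \emph{companion} is the unique polynomial $p$ of degree less than $h$ such that
\begin{equation}\label{eq:factor}
p(z)q(z)\equiv(1-z)^{-1}.
\end{equation}
Let $\widehat X_t=\bar X_{t-h}$ for $t>h$ and $\widehat X_t=1/2$ for $1\le t\le h$. Put $e_t=X_t-\widehat X_t$, with $e_t=0$ for $t\le0$. Define
\begin{equation}\label{eq:V}
Z_t=\sum_{j\ge0}q_je_{t-j},\qquad c_q=\sqrt h\,\|p\|_2\|q\|_1,\qquad V_t^q=c_q^2+\|p\|_2^2\sum_{s=1}^tZ_s^2 .
\end{equation}
The filter $q=1$ has $\|p\|_2^2=h$, so $V_t^q\sim h\sigma^2t$ on i.i.d.\ data. This is the residue-class rate. The \emph{Landau filter} $\kappa(z)=\sum_{j<h}\kappa_jz^j\equiv(1-z)^{-1/2}$ is its own companion, and it gives $V_t^\kappa\sim G_h^2\sigma^2t$.

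\subsection{Confidence sequences}

For $k\ge1$ and an error probability $\eta\in(0,1)$, let
\[
v_k=c_q^2\exp\Bigl\{\frac{k}{\log(k+\mathrm e)}\Bigr\},\qquad w_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)},\qquad \ell_k=\log\frac{2}{\eta w_k}.
\]
The weights $w_k$ decrease and sum to one. Let $k(v)=\min\{k\ge1:v_k\ge v\}$ and define
\begin{equation}\label{eq:rad}
\rad_t^q(\eta)=\frac{\sqrt{2v_k\ell_k}+4c_q\ell_k+h-1}{t},\qquad k=k(V_t^q).
\end{equation}
To adapt to the dependence in the data, fix a finite or countable library of filters $q^{(1)},q^{(2)},\dots$ and weights $\pi_i>0$ with $\sum_i\pi_i\le1$. Set
\begin{equation}\label{eq:adaptive}
\rad_t(\eta)=\min_{i\le t}\rad_t^{q^{(i)}}(\eta\pi_i).
\end{equation}

\subsection{Model confidence sets}

Compute $\rad_{mr,t}$ from the stream $X_{mrt}$ with horizon $h_r$ and error probability $\eta_{mr}$, where $\sum_{m,r}\eta_{mr}\le\delta$. Call $m$ \emph{certified} if $\bar X_{mr,t}+\rad_{mr,t}\le\tau_r$ for all $r$, and \emph{possible} if $\bar X_{mr,t}-\rad_{mr,t}\le\tau_r$ for all $r$. Following \citet{LZ}, let $\widehat\M_t$ contain each possible pipeline that has no strictly cheaper certified competitor.

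\section{Theoretical Guarantees}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Time-uniform coverage}

\begin{theorem}\label{thm:valid}
Let $X$ be any adapted $[0,1]$-valued process and $q$ any filter. For each $\lambda\in(0,1/c_q)$ and each choice of sign, the process
\begin{equation}\label{eq:eprocess}
\exp\Bigl\{\lambda(1-c_q\lambda)(\pm D_t-h+1)-\frac{\lambda^2}{2}V_t^q\Bigr\}
\end{equation}
is bounded above by a nonnegative $(\G_t)$-supermartingale with initial value one. Consequently,
\[
\Pp\bigl(\forall t\ge1:\ |\bar X_t-\bar\mu_t|\le\rad_t(\eta)\bigr)\ge1-\eta,
\qquad
\Pp\bigl(\forall t\ge1:\ \M_t^\star\subseteq\widehat\M_t\bigr)\ge1-\delta .
\]
\end{theorem}

Replacing $\pm D_t$ by $t(\bar X_t-\tau)$ in \eqref{eq:eprocess} gives an e-process for the hypothesis that $\bar\mu_t\le\tau$ for all $t$. This is the lag-$h$ weak null of \citet{CR24}. The e-process is valid in the full filtration, with no adjustment.

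\subsection{Contraction of the confidence sequence}

For a covariance-stationary sequence $X$, define
\begin{equation}\label{eq:Lambda}
\Lambda_h(X)=\inf_q\ \|p\|_2\,\Var\Bigl(\sum_jq_jX_{t-j}\Bigr)^{1/2},
\end{equation}
where the infimum is over all filters. Taking $q=1$ shows that $\Lambda_h\le\sigma\sqrt h$.

\begin{theorem}\label{thm:upper}
Let the library contain every filter with rational coefficients. Let $X$ be stationary and ergodic, and let $L>\Lambda_h(X)$. There are a constant $C$ and an almost surely finite $t_0$ such that, for all $t\ge t_0$ and all $\eta\in(0,1)$,
\begin{equation}\label{eq:upper}
\rad_t(\eta)\le L\sqrt{\frac{2\{\log(1/\eta)+\log\log t\}}{t}}+C\,\frac{\log(1/\eta)+\log\log t}{t}.
\end{equation}
In particular, $\mathsf R_h(P)\le\Lambda_h(X)$ and $\mathsf C_h(P)\le\Lambda_h(X)$ for every stationary ergodic $P$, by a procedure that does not depend on $P$.
\end{theorem}

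The next result evaluates $\Lambda_h$. A finite Blaschke product is a rational function that is analytic on the closed unit disc and has modulus one on the unit circle.

\begin{proposition}\label{prop:dual}
Suppose that $X$ has a spectral density $f$ with respect to normalized Lebesgue measure on the circle, and that $\log f$ is integrable. Let $g$ be the outer function with $|g|^2=f$ and $g_0>0$, so that the $g_j$ are the Wold coefficients of $X$. Then
\begin{equation}\label{eq:dual}
\Lambda_h(X)=\sup_\Psi\sum_{j=0}^{h-1}[g\Psi]_j,
\end{equation}
where $\Psi$ ranges over finite Blaschke products with real coefficients and $\Psi_0\ne0$. For white noise, $\Lambda_h=\sigma G_h$, and both the infimum in \eqref{eq:Lambda} and the supremum in \eqref{eq:dual} are attained.
\end{proposition}

The gain from filtering depends on how long the memory is relative to $h$. For overlapping sums, $g=1+z+\dots+z^{h-1}$, the choices $q=1$ and $\Psi=1$ show that $\Lambda_h=\sigma\sqrt h$. For uncorrelated data, the logarithmic dependence on $h$ also holds in finite samples.

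\begin{proposition}\label{prop:finite}
Let $q(z)=\kappa(\rho z)$ with $\rho=1-G_h/h$. Then $c_q\le2h$. If the $X_t$ are uncorrelated with common mean and variance $\sigma^2$, then for a universal constant $C$ and all $h,t,\eta$,
\[
\E\,\rad_t^q(\eta)\le C\Bigl(\sigma G_h\sqrt{\frac{\ell}{t}}+\frac{h\ell}{t}\Bigr),\qquad \ell=\log(2/\eta)+\log\log(3t).
\]
\end{proposition}

\subsection{The price of the horizon}

Our main result shows that these constants cannot be improved.

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:constants}, let $K_h$ denote either $\mathsf R_h(P)$ or $\mathsf C_h(P)$.
\begin{enumerate}
\item[(a)] Suppose that the $Y_t$ are i.i.d.\ and atomless under $P$. For every $d$ and $\phi$ with $\sigma_\infty>0$,
\[
K_h\sim\Lambda_h(X)\sim\frac{\sigma_\infty}{\pi}\log h\qquad\text{as }h\to\infty .
\]
\item[(b)] Suppose in addition that $d=0$ and $X_t$ is Bernoulli with mean $\alpha\in(0,1)$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, for every $h$,
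\[
\varphi(\Phi^{-1}(\alpha))\,G_h\le K_h\le\sqrt{\alpha(1-\alpha)}\,G_h .
\]
\item[(c)] Suppose instead that $Y$ is stationary Gaussian under $P$, with mean zero, unit variance and a log-integrable spectral density. Let $X_t=\frac12+\frac1{2n}\max\{-n,\min(Y_t,n)\}$. For every fixed $h$,
\[
K_h/\Lambda_h(X)\to1\qquad\text{as }n\to\infty .
\]
\end{enumerate}
In particular, for every $h$, the supremum of $K_h/\sigma$ over i.i.d.\ laws $P$ and maps $\phi$ with $d=0$ and $\sigma>0$ equals $G_h$.
\end{theorem}

To see what this means for model selection, consider a cheap fixed prediction set and a costly one that always covers. The costly set is the oracle whenever the cheap one is infeasible. Hence, for any valid model confidence set, excluding the costly candidate is a certifier for the cheap one. Our rule excludes it exactly when the cheap one is certified. Suppose the outcomes are i.i.d.\ and atomless, the cheap set has miscoverage $\alpha$, and the tolerance is $\alpha+\Delta$. The optimal identification time is then
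\[
(1+o(1))\,\frac{2\alpha(1-\alpha)}{\pi^2}\,\frac{\log^2h}{\Delta^2}\,\log\frac1\delta ,
\]
where $\delta\to0$, $\Delta\to0$ and $h\to\infty$ in that order, and $\widehat\M_t$ attains it.

The logarithm is not a cost of repeated inspection. It is present at a single large sample size, where it invalidates intervals based on a consistent long-run variance estimate.

\begin{corollary}\label{cor:hac}
In the setting of Theorem~\ref{thm:lower}(a), there are numbers $\gamma_h\sim\pi^{-1}\log h$ such that the following holds for all large $h$. If $\varrho_t$ is adapted and $\sqrt t\,\varrho_t\to x\sigma_\infty$ in $P$-probability for some $x>0$, then
\[
\limsup_{t\to\infty}\ \inf_{P'}P'\bigl(|\bar X_t-\bar\mu_t|\le\varrho_t\bigr)\le2\Phi(x/\gamma_h)-1 .
\]
\end{corollary}

Such intervals remain valid for the unconditional mean under their usual assumptions. Finally, the term $h\log(1/\eta)/t$ in Proposition~\ref{prop:finite} is necessary on every data sequence.

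\begin{proposition}\label{prop:linear}
Let $d=0$ and let $\phi$ take both values $0$ and $1$. If $n\ge1$ is an integer with $2^{-n}>\delta$, then every level-$\delta$ radius satisfies $\varrho_t\ge\frac14\min\{1,nh/t\}$ at every time and for every outcome sequence.
\end{proposition}

\section{Numerical Comparison}

Table~\ref{tab:constants} evaluates the leading constants for i.i.d.\ data. The last row is the factor by which filtering reduces the first-order certification time relative to residue classes. These are values of formulas, not simulation results. They describe large samples, in which the square-root term of \eqref{eq:rad} dominates.

\begin{table}[ht]
\centering
\caption{Leading radius constants in units of $\sigma$.}\label{tab:constants}
\begin{tabular}{lrrrrr}
\toprule
Horizon $h$ & 2 & 6 & 24 & 168 & 720\\
\midrule
Residue classes, $\sqrt h$ & 1.41 & 2.45 & 4.90 & 12.96 & 26.83\\
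Landau filter, $G_h$ & 1.25 & 1.62 & 2.07 & 2.70 & 3.16\\
Sample-size ratio, $h/G_h^2$ & 1.3 & 2.3 & 5.6 & 23 & 72\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Inference on the running average of $h$-step conditional means costs a factor $\pi^{-1}\log h$ in width on short-range dependent data, and a filtered empirical-Bernstein inequality attains this factor while remaining valid for all bounded processes. Two refinements are left open. For a given non-Gaussian law and a fixed $h$, our upper and lower constants need not coincide, as in Theorem~\ref{thm:lower}(b). Also, the logarithmic lower bound uses atomless outcomes. It covers binary miss indicators of continuous outcomes, but not a filtration generated by the indicators alone.

\appendix

\section{Notation and Algorithm}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\bar\mu_t$, $D_t$ & Running average of $h$-step conditional means; cumulative error\\
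$q$, $p$ & Filter and its companion\\
$V_t^q$, $c_q$ & Filtered intrinsic time and its scale\\
$\kappa$, $G_h$ & Landau filter and Landau's constant\\
$\Lambda_h$ & Constant attained by filtering\\
$\mathsf R_h$, $\mathsf C_h$ & Best radius and certification constants over all valid procedures\\
\bottomrule
\end{tabular}
\end{center}

Before monitoring, solve the triangular system \eqref{eq:factor} for each filter and store $\|p\|_2$ and $c_q$. When $X_t$ arrives, form $e_t$, update $Z_t$ and $V_t^q$ by \eqref{eq:V}, and report $\bar X_t\pm\rad_t(\eta)$. Updating $V_t^q$ takes $O(1+\deg q)$ operations.

\section{Proofs}\label{app:proofs}

\subsection{Filtered empirical-Bernstein inequality}

\begin{lemma}\label{lem:concave}
Let $w\in\R^h$ be a unit vector, $c>0$, $0<\lambda<1/c$ and $|\vartheta|=\lambda(1-c\lambda)$. Then $F(x)=\exp\{\vartheta\langle w,x\rangle-\lambda^2\|x\|_2^2/2\}$ is concave on the ball $\{\|x\|_2\le c\}$.
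\end{lemma}

\begin{proof}
The Hessian is $F(x)(yy^\top-\lambda^2I)$ with $y=\vartheta w-\lambda^2x$. On the ball, $\|y\|_2\le|\vartheta|+c\lambda^2=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Write $c=c_q$. We first replace $D_t$ by the martingale of forecast revisions
\[
M_t=\sum_{u=1}^t\sum_{s=u}^{u+h-1}(\E_u-\E_{u-1})X_s=\sum_{s=1}^{t+h-1}\bigl(\E_{\min(s,t)}X_s-\mu_s\bigr).
\]
The equality follows by summing over $u$ for fixed $s$. The terms with $s\le t$ add up to $D_t$, so
\begin{equation}\label{eq:MD}
|M_t-D_t|\le h-1 .
\end{equation}

By \eqref{eq:factor}, $[pq]_j=1$ for $j<h$. Therefore, for $u\ge1$,
\[
\sum_{i=0}^{h-1}p_iZ_{u+h-1-i}=\sum_{j\ge0}[pq]_j\,e_{u+h-1-j}
=\sum_{s=u}^{u+h-1}X_s-\sum_{s=u}^{u+h-1}\widehat X_s+\sum_{j\ge h}[pq]_j\,e_{u+h-1-j}.
\]
The last two sums are $\G_{u-1}$-measurable, so $\E_u-\E_{u-1}$ annihilates them. Define vectors in $\R^h$ by
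\[
w=p/\|p\|_2,\qquad x_u=\|p\|_2\,\bigl(\E_uZ_{u+h-1-i}\bigr)_{0\le i<h},\qquad x_u^-=\E_{u-1}x_u .
\]
We have shown that
\begin{equation}\label{eq:increment}
M_u-M_{u-1}=\langle w,x_u-x_u^-\rangle .
\end{equation}
Since $|Z_s|\le\|q\|_1$, both $x_u$ and $x_u^-$ lie in the ball of radius $c$. Summing again over $u$ for fixed $s$ gives
\begin{equation}\label{eq:telescope}
\sum_{u=1}^t\bigl(\|x_u\|_2^2-\|x_u^-\|_2^2\bigr)
=\|p\|_2^2\sum_{s=1}^{t+h-1}\bigl\{(\E_{\min(s,t)}Z_s)^2-(\E_{s-h}Z_s)^2\bigr\}\le V_t^q .
\end{equation}
Here the terms with $s>t$ contribute at most $(h-1)\|p\|_2^2\|q\|_1^2\le c^2$.

Take $F$ from Lemma~\ref{lem:concave} with $\vartheta=\pm\lambda(1-c\lambda)$. Conditional Jensen's inequality gives $\E_{u-1}F(x_u)\le F(x_u^-)$. Hence $N_t=\prod_{u\le t}F(x_u)/F(x_u^-)$ is a nonnegative supermartingale with $N_0=1$. By \eqref{eq:increment} and \eqref{eq:telescope}, $\log N_t\ge\vartheta M_t-\lambda^2V_t^q/2$. Together with \eqref{eq:MD}, this shows that $N_t$ dominates \eqref{eq:eprocess}.

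Next fix $k$ and put $y_k=\sqrt{2v_k\ell_k}+4c\ell_k$ and $\lambda_k=y_k/(v_k+2cy_k)<1/c$. If $V_t^q\le v_k$ and $\pm D_t-h+1\ge y_k$, the exponent in \eqref{eq:eprocess} at $\lambda_k$ is at least
\[
\lambda_ky_k-\frac{\lambda_k^2}{2}(v_k+2cy_k)=\frac{y_k^2}{2(v_k+2cy_k)}\ge\ell_k .
\]
The last step uses $y_k^2-4c\ell_ky_k=y_k\sqrt{2v_k\ell_k}\ge2v_k\ell_k$. By Ville's inequality, the probability that this happens at some time is at most $\exp(-\ell_k)=\eta w_k/2$. A union bound over $k$ and the two signs proves coverage for \eqref{eq:rad}. A further union bound over the library proves it for \eqref{eq:adaptive}.

Finally, with probability at least $1-\delta$ the intervals for all pairs $(m,r)$ cover at all times. On this event, every oracle pipeline is possible and every certified pipeline is feasible. An oracle pipeline therefore has no strictly cheaper certified competitor, and it belongs to $\widehat\M_t$.
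\end{proof}

\subsection{Contraction rate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma_q$ be the expression under the infimum in \eqref{eq:Lambda}. It is continuous in the coefficients of $q$ for each fixed degree. So some library filter $q=q^{(i)}$ satisfies $\sigma_q<L_1$ for some $L_1<L$. The ergodic theorem gives $\widehat X_t\to\mu$ and then $V_t^q/t\to\sigma_q^2$ almost surely. Thus $k(V_t^q)\le k_t:=k(L_1^2t)$ for all large $t$.

The numerator of \eqref{eq:rad} increases with $k$. Since $v_{k+1}/v_k\to1$, we have $v_{k_t}\sim L_1^2t$. Since $w_k\asymp1/(k\log^2k)$ and $\log k_t\sim\log\log t$, we have $\log\{2/(\pi_iw_{k_t})\}\sim\log\log t$. None of these statements involves $\eta$, and substituting them into \eqref{eq:rad} gives \eqref{eq:upper}.

The bound on $\mathsf R_h$ is immediate. For $\mathsf C_h$, use the certifier $A_t=\{\bar X_t+\rad_t(\delta)\le\mu+\Delta\}$ and fix $L'>L$. Almost surely, as $\delta\to0$,
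\[
\sup_{t\ge\lfloor2L'^2\Delta^{-2}\log(1/\delta)\rfloor}\bigl\{\bar X_t-\mu+\rad_t(\delta)\bigr\}\le\frac{L}{L'}\Delta+\frac{C\Delta^2}{2L'^2}+o(1).
\]
For small $\Delta$ the right side is eventually below $\Delta$. Hence $\mathsf C_h\le L'$, and we let $L'\downarrow\Lambda_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We have $\|q\|_2^2\le G_h$ and $\|q\|_1\le(1-\rho)^{-1/2}=\sqrt{h/G_h}$. The companion satisfies $p\equiv(1-\rho z)^{1/2}/(1-z)$. Using $(1-z)^{1/2}=1-\sum_{i\ge1}(\kappa_{i-1}-\kappa_i)z^i$, we obtain for $j<h$
\[
p_j=\sqrt{1-\rho}+\sum_{i>j}(\kappa_{i-1}-\kappa_i)\rho^i\in\bigl[0,\sqrt{1-\rho}+\kappa_j\bigr].
\]
Thus $\|p\|_2\le2\sqrt{G_h}$, $\|p\|_2\|q\|_1\le2\sqrt h$ and $c_q\le2h$.

Write $e_s=(X_s-\mu)-(\widehat X_s-\mu)$ for $s\ge1$, and note that $\sum_{s\le t}\E(\widehat X_s-\mu)^2\le h/4+\sigma^2(1+\log t)$. Apply orthogonality to the first part and Young's convolution inequality to the second. This gives
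\[
(\E V_t^q)^{1/2}\le2h+2G_h\sigma\sqrt t+h+2\sigma\sqrt{h(1+\log t)}\le4G_h\sigma\sqrt t+4h,
\]
where we used $\sigma\le1/2$ and $2\sqrt{h(1+\log t)}\le h+2\sqrt t$. For $k=k(V_t^q)$ we have $v_k\le\mathrm eV_t^q$. Also $V_t^q\le c_q^2(1+t)$ deterministically, so $k=O(\log^2(3t))$ and $\ell_k=O(\ell)$ with universal constants. Substitute into \eqref{eq:rad} and apply Jensen's inequality.
\end{proof}

\subsection{The spectral formula}

We use three classical facts about the Hardy spaces $H^1$ and $H^2$ of the unit disc. The first two are in \citet{Duren} and the third is in \citet{Schur}.
\begin{enumerate}
\item[(F1)] Every $F\in H^1$ factors as $F=uv$ with $\|u\|_2\|v\|_2=\|F\|_{H^1}$. If $F=IO$ is the inner--outer factorization with $O(0)>0$, one takes $u=IO^{1/2}$ and $v=O^{1/2}$. These have real coefficients when $F$ does.
\item[(F2)] If $g\in H^2$ is outer, its polynomial multiples are dense in $H^2$.
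\item[(F3)] Let $T_y$ be the $h\times h$ lower triangular Toeplitz matrix with first column $y$. If $T_y$ has operator norm one, there is exactly one analytic $\Psi$ with $|\Psi|\le1$ and $\Psi\equiv y$, and it is a finite Blaschke product.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Put $s=g/(1-z)$. For every filter $q$ and Blaschke product $\Psi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weak}
\sum_{j<h}[g\Psi]_j=[s\Psi]_{h-1}=[p\cdot qg\Psi]_{h-1}\le\|p\|_2\|qg\Psi\|_2=\|p\|_2\|qg\|_2 .
\end{equation}
Since $\|qg\|_2^2=\Var(\sum_jq_jX_{t-j})$, the supremum in \eqref{eq:dual} is at most $\Lambda_h$.

For the converse, identify $\R^h$ with real power series modulo $z^h$. Let $N(x)$ be the infimum of $\|F\|_{H^1}$ over $F\equiv x$ with real coefficients. This is a norm on $\R^h$. By (F1) and Cauchy--Schwarz,
\[
N(x)=\inf\{\|u\|_2\|v\|_2:\ uv\equiv x\},
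\]
and by truncation we may take $u,v$ to be real polynomials of degree less than $h$. Under the pairing $(x,y)\mapsto[xy]_{h-1}$, the dual norm of $y$ is therefore
\[
\sup_{\|u\|_2,\|v\|_2\le1}[yuv]_{h-1}=\|T_y\|_{\mathrm{op}} .
\]
So there is $y$ with $\|T_y\|_{\mathrm{op}}=1$ and $[sy]_{h-1}=N(s)$. By (F3), $y$ extends to a finite Blaschke product, whose coefficients are real by uniqueness. If it vanishes at zero, replace each factor $z$ by $(z+\varepsilon)/(1+\varepsilon z)$ and let $\varepsilon\downarrow0$. The supremum in \eqref{eq:dual} is thus at least $N(s)$.

It remains to show that $\Lambda_h\le N(s)$. Let $uv\equiv s$ with $u,v$ as above. Since $u_0v_0=g_0>0$, we can rescale so that $v_0=g_0$. By (F2), after taking real parts of coefficients, there are real polynomials $q^{[n]}$ with $q^{[n]}g\to v$ in $H^2$. Their constant terms tend to one, so we may normalize them to be filters. Their companions satisfy $p^{[n]}\equiv s/(q^{[n]}g)$ and hence converge to $u$. Therefore $\Lambda_h\le\|u\|_2\|v\|_2$, which proves \eqref{eq:dual}.

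For white noise, $g=\sigma$ and the filter $\kappa$ gives the value $\sigma G_h$. The coefficients of $\kappa$ are positive and strictly decreasing, so $\kappa$ has no zero in the closed disc by the Enestr\"om--Kakeya theorem. Landau's function
\begin{equation}\label{eq:Psi}
\Psi^{(h)}(z)=z^{h-1}\kappa(1/z)/\kappa(z)
\end{equation}
is therefore a finite Blaschke product with $\Psi^{(h)}_0=\kappa_{h-1}\ne0$. It satisfies
\[
\sum_{j<h}\Psi^{(h)}_j=[\kappa^2\Psi^{(h)}]_{h-1}=[\kappa(z)\,z^{h-1}\kappa(1/z)]_{h-1}=G_h,
\]
so equality holds in \eqref{eq:weak}.
\end{proof}

\subsection{Lower bounds}

We represent $P$ as a mixture of laws under each of which the outcomes reveal a sequence of Gaussian shocks. Fix a block length $b\le h$, an injective Borel map $\Theta:\R\to\R^b$, and real numbers $(a_j)_{j\ge0}$ with $\sum_ja_j^2=1$ and $a_0\ne0$. Under $\Q_0$, let $(\epsilon_k)_{k\in\mathbb Z}$ be independent standard normal variables. For $k\in\mathbb Z$, set
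\begin{equation}\label{eq:hidden}
\zeta_k=a_0\epsilon_k+\sum_{j\ge1}a_j\epsilon_{k-j},\qquad (Y_t)_{t\in I_k}=\Theta(\zeta_k),\qquad I_k=\{(k-1)b+1,\dots,kb\}.
\end{equation}
The series is set to zero where it diverges. In this subsection $\E$ denotes expectation under $\Q_0$.

Let $\F_k=\sigma(\epsilon_j:j\le k)$, and for $t\in I_k$ let $\Hh_t=\F_{k-1}\vee\sigma(Y_s:s\in I_k,\ s\le t)$. An injective Borel map has a Borel inverse on its image, and $a_0\ne0$. Hence $\Hh_{kb}=\F_k$, and by induction over blocks,
\begin{equation}\label{eq:natural}
\Hh_t=\F_0\vee\G_t\qquad(t\ge0).
\end{equation}
With $H=\lfloor h/b\rfloor$, we also have
\begin{equation}\label{eq:sandwich}
\F_{k-H-2}\subseteq\Hh_{t-h}\subseteq\F_{k-H}\qquad(t\in I_k).
\end{equation}
Define
\[
R_k=\sum_{t\in I_k}\bigl(X_t-\E[X_t\mid\Hh_{t-h}]\bigr),\qquad W_k=\sum_{j=0}^{H+1}\epsilon_{k-j},\qquad \beta=\frac{\E[R_kW_k]}{\sqrt b}.
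\]
By stationarity, $\beta$ does not depend on $k$.

\begin{lemma}\label{lem:hidden}
Suppose that the outcomes in \eqref{eq:hidden} have law $P$ under $\Q_0$ and that $\beta>0$. Then $\mathsf R_h(P)\ge\beta$ and $\mathsf C_h(P)\ge\beta$. Moreover, if $\varrho_t$ is adapted and $\sqrt t\,\varrho_t\to x>0$ in $P$-probability, then
\[
\limsup_{t\to\infty}\ \inf_{P'}P'(|\bar X_t-\bar\mu_t|\le\varrho_t)\le2\Phi(x/\beta)-1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: transfer of validity.}
Let $\Q_\theta$ be the law under which the $\epsilon_k$ with $k\ge1$ have mean $\theta$ instead of zero. On $\F_n$ its density with respect to $\Q_0$ is
\[
\mathcal L_n=\exp\Bigl\{\theta\sum_{k=1}^n\epsilon_k-n\theta^2/2\Bigr\}.
\]
Let $\mu_t^\theta=\E_{\Q_\theta}[X_t\mid\Hh_{\max(t-h,0)}]$, with running average $\bar\mu_t^\theta$. Let $P_{\theta,\omega}$ be the law of the outcomes under $\Q_\theta$ when $\omega=(\epsilon_k)_{k\le0}$ is held fixed.

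By \eqref{eq:natural}, $\mu_t^\theta$ is a Borel function of $\omega$ and of the outcomes up to time $\max(t-h,0)$. Each $\G_t$ is countably generated. Fubini's theorem therefore shows that, for almost every $\omega$, this function is a version of $\mu_t$ under $P_{\theta,\omega}$ for every $t$. A level-$\delta$ procedure is valid under each $P_{\theta,\omega}$. Integrating over $\omega$, it is valid at level $\delta$ under $\Q_\theta$ for the target $\bar\mu_t^\theta$.

\emph{Step 2: the radius.}
The variable $R_k$ is bounded and $\F_k$-measurable, and $\E[R_k\mid\F_{k-H-2}]=0$ by \eqref{eq:sandwich}. Put
\[
\xi_k=\sum_{j=0}^{H+1}\bigl(\E[R_{k+j}\mid\F_k]-\E[R_{k+j}\mid\F_{k-1}]\bigr).
\]
These are bounded, stationary and ergodic martingale differences. By the summation used for \eqref{eq:MD}, $D_t^0:=t(\bar X_t-\bar\mu_t^0)$ differs from $\sum_{1\le k\le t/b}\xi_k$ by a bounded amount. Stationarity gives
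\[
\E[\xi_k\epsilon_k]=\sum_{j=0}^{H+1}\E[R_{k+j}\epsilon_k]=\E[R_kW_k]=\sqrt b\,\beta ,
\]
so $\varsigma^2:=\E\xi_k^2/b\ge\beta^2$. Sums of stationary ergodic square-integrable martingale differences obey the law of the iterated logarithm \citep{Stout} and the central limit theorem \citep{Bill}, with the same constants as i.i.d.\ sums. Thus, under $\Q_0$,
\[
\limsup_{t\to\infty}\frac{D_t^0}{\sqrt{2t\log\log t}}=\varsigma\quad\text{almost surely},\qquad \frac{D_t^0}{\sqrt t}\Rightarrow N(0,\varsigma^2).
\]
By Step~1, a level-$\delta$ radius has $\limsup_t\varrho_t/\sqrt{2t^{-1}\log\log t}\ge\beta$ with $\Q_0$-probability at least $1-\delta>0$. This event depends only on the outcomes, whose law is $P$. Hence $\mathsf R_h(P)\ge\beta$.

For the last assertion of the lemma, $\Q_0(|D_t^0|\le t\varrho_t)\to2\Phi(x/\varsigma)-1$. The left side is an average over $\omega$ of the coverage probabilities under $P_{0,\omega}$, so it bounds their infimum from above.

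\emph{Step 3: the effect of a tilt on the target.}
For $t\in I_k$ define
\[
\nu_t^\theta=\frac{\E[X_t\exp(\theta W_k)\mid\Hh_{t-h}]}{\E[\exp(\theta W_k)\mid\Hh_{t-h}]}\in[0,1].
\]
For $k\ge H+2$, the factor $\mathcal L_{k-H-2}$ of $\mathcal L_k$ is $\Hh_{t-h}$-measurable by \eqref{eq:sandwich}. Bayes' formula then gives $\mu_t^\theta=\nu_t^\theta$. The blocks $(\nu_t^\theta)_{t\in I_k}$ are stationary and ergodic under $\Q_0$, so
\begin{equation}\label{eq:limit}
\bar\mu_t^\theta\to m(\theta):=\frac1b\sum_{t\in I_1}\E\nu_t^\theta\qquad\Q_0\text{-almost surely},
\end{equation}
and $m(0)=\mu$. The definition of $\nu_t^\theta$ implies
\[
\nu_t^\theta-\nu_t^0=\E\bigl[(X_t-\nu_t^\theta)\{\exp(\theta W_k)-1\}\bigm|\Hh_{t-h}\bigr].
\]
As $\theta\to0$, $\{\exp(\theta W_k)-1\}/\theta\to W_k$ in $L^2$. The identity shows first that $\nu_t^\theta\to\nu_t^0$ in $L^2$, and then that $\E[\nu_t^\theta-\nu_t^0]/\theta\to\E[(X_t-\nu_t^0)W_k]$. Summing over a block gives $m'(0)=\beta/\sqrt b$.

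\emph{Step 4: certification.}
Fix $0<L<L'<\beta$ and set $\theta=\sqrt b\,\Delta/L'$. For all sufficiently small $\Delta$,
\[
m(\theta)=\mu+\beta\Delta/L'+o(\Delta)>\tau=\mu+\Delta .
\]
Fix such a $\Delta$, take any level-$\delta$ certifiers, and let $n=\lceil2L^2\Delta^{-2}\log(1/\delta)/b\rceil$. As $\delta\to0$, the law of large numbers gives $-\log\mathcal L_n/\log(1/\delta)\to(L/L')^2$ under $\Q_0$. Choose $\gamma$ with $(L/L')^2<\gamma<1$.

The event $A_{nb}\cap\{\bar\mu_{nb}^\theta>\tau\}$ lies in $\F_n$, and by Step~1 it has $\Q_\theta$-probability at most $\delta$. Hence
\[
P(A_{nb})\le\Q_0(\bar\mu_{nb}^\theta\le\tau)+\Q_0(\mathcal L_n<\delta^\gamma)+\delta^{1-\gamma}\to0,
\]
where the first term vanishes by \eqref{eq:limit}. The event $\{T_\delta\le2L^2\Delta^{-2}\log(1/\delta)\}$ is contained in $A_{nb}$, so its probability also tends to zero. No $L<\beta$ has the property in Definition~\ref{def:constants}, and $\mathsf C_h(P)\ge\beta$.
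\end{proof}

When $b=1$ and $d=0$, we have $H=h$ and $\Hh_t=\F_t$. Then $R_t$ is orthogonal to $\epsilon_{t-h}$ and $\epsilon_{t-h-1}$, while $\E[X_t\mid\F_{t-h}]$ is independent of $\epsilon_{t-j}$ for $j<h$. Since $X_t$ is a function of $\zeta_t$ and $\E[\epsilon_{t-j}\mid\zeta_t]=a_j\zeta_t$, we obtain
\begin{equation}\label{eq:b1}
\beta=\E[X_1\zeta_1]\sum_{j<h}a_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all three cases $K_h\le\Lambda_h(X)$ by Theorem~\ref{thm:upper}.

\emph{(a)} For the upper bound, use the Landau filter. Since $\|(1-z)\kappa\|_1=2$, we have $\|(1-z^j)\kappa\|_2\le2j$. Therefore
\[
\langle\kappa,z^j\kappa\rangle=G_h-\tfrac12\|(1-z^j)\kappa\|_2^2=G_h+O(j^2).
\]
The autocovariances of $X$ vanish beyond lag $d$, so $\Var(\sum_{j<h}\kappa_jX_{t-j})=\sigma_\infty^2G_h+O(1)$. Thus $\Lambda_h\le\sigma_\infty G_h+O(1)$.

For the lower bound, fix $b>d$ and let $S'=\sum_{t=d+1}^bX_t$. This is a function of $(Y_1,\dots,Y_b)$. Partition $\R$ into consecutive intervals $J_i$, in increasing order of $i$, with one interval for each integer $i$ such that $P(\lfloor S'\rfloor=i)>0$. Choose them so that $J_i$ has standard normal measure $P(\lfloor S'\rfloor=i)$. Any two standard Borel spaces with atomless measures of equal positive finite mass are related by a measure-preserving Borel bijection \citep[Theorem~17.41]{Kechris}. Map each $J_i$ onto $\{\lfloor S'\rfloor=i\}\subseteq\R^b$ in this way.

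The resulting map $\Theta$ is injective and Borel. It sends $N(0,1)$ to the law of $(Y_1,\dots,Y_b)$, and it makes $\lfloor S'\rfloor$ a nondecreasing function of $\zeta_1$. As $b\to\infty$, the central limit theorem for $d$-dependent sequences gives $(\lfloor S'\rfloor-\E S')/\sqrt b\Rightarrow N(0,\sigma_\infty^2)$. Quantile functions then converge, so these monotone functions of $\zeta_1$ converge almost surely to $\sigma_\infty\zeta_1$. They are also bounded in $L^2$. Hence
\begin{equation}\label{eq:coupling}
s_b:=\E[S'\zeta_1]=(\sigma_\infty+o(1))\sqrt b .
\end{equation}

For $h\ge b$, let $(a_j)$ be the coefficients of $\Psi^{(H)}$, the function \eqref{eq:Psi} for horizon $H=\lfloor h/b\rfloor$. It has modulus one on the circle, so the $\zeta_k$ are independent standard normal and the outcomes have law $P$. The block sum $S_k=\sum_{t\in I_k}X_t$ is a function of $(\zeta_{k-1},\zeta_k)$. Since $0\le S_1-S'\le d$,
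\[
|\E[S_k\zeta_k]-s_b|\le d,\qquad|\E[S_k\zeta_{k-1}]|\le d .
\]
For $j<H$, \eqref{eq:sandwich} gives $\E[R_k\epsilon_{k-j}]=\E[S_k\epsilon_{k-j}]$. Moreover $\E[\epsilon_{k-j}\mid\zeta_{k-1},\zeta_k]=a_j\zeta_k+a_{j-1}\zeta_{k-1}$, with $a_{-1}=0$. The two remaining terms of $W_k$ contribute at most $2b$ in absolute value, because $|R_k|\le b$. Using $\sum_{j<H}a_j=G_H$ and $|a_{H-1}|\le1$, we obtain
\[
\sqrt b\,\beta\ge\E[S_k\zeta_k]\,G_H+\E[S_k\zeta_{k-1}]\,(G_H-a_{H-1})-2b\ge(s_b-2d)G_H-d-2b .
\]
For fixed $b$, we have $G_H/G_h\to1$ and $G_h\to\infty$. Therefore
\begin{equation}\label{eq:betalimit}
\liminf_{h\to\infty}\beta/G_h\ge(s_b-2d)/\sqrt b .
\end{equation}
Apply Lemma~\ref{lem:hidden} and then let $b\to\infty$, using \eqref{eq:coupling}. This gives $\liminf_hK_h/G_h\ge\sigma_\infty$.

\emph{(b)} Use the same construction with $b=1$. Then $X_1=\one\{\zeta_1>\Phi^{-1}(1-\alpha)\}$ almost surely, and \eqref{eq:b1} gives $\beta=\varphi(\Phi^{-1}(\alpha))G_h$. The upper bound is $\Lambda_h=\sigma G_h$.

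\emph{(c)} Let $g$ be the outer factor of the spectral density of $Y$. Take $b=1$, $\Theta$ the identity, and $a=g\Psi$ with $\Psi$ as in \eqref{eq:dual}. Then $a_0\ne0$ and $|a|=|g|$ on the circle, so $\zeta$ has law $P$. Write $Y_t^{(n)}=2n(X_t-1/2)$ for the clipped outcome. Lemma~\ref{lem:hidden}, \eqref{eq:b1} and Proposition~\ref{prop:dual} applied to $Y$ give
\[
2nK_h\ge\E[Y_1^{(n)}Y_1]\,\Lambda_h(Y).
\]
Now $Y_t^{(n)}\to Y_t$ in $L^2$. So the right side tends to $\Lambda_h(Y)$, which is at least $g_0>0$ because $\|p\|_2\|qg\|_2\ge p_0q_0g_0$. Using one fixed filter at a time in \eqref{eq:Lambda}, the same convergence gives $\limsup_n2n\Lambda_h(X)\le\Lambda_h(Y)$. This proves (c).

The final statement follows from $K_h\le\Lambda_h=\sigma G_h$ for i.i.d.\ $X$, together with (c) for i.i.d.\ Gaussian $Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hac}]
Let $\beta_h$ be the largest value of $\beta$ over the constructions in part (a) with $d<b\le h$, and put $\gamma_h=\beta_h/\sigma_\infty$. By \eqref{eq:coupling}, \eqref{eq:betalimit} and $\beta_h\le K_h$, we have $\gamma_h\sim\pi^{-1}\log h$. Apply the last assertion of Lemma~\ref{lem:hidden}.
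\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix an outcome sequence $y$ and a time $t$, and let $s=\min(t,nh)$. Choose $x^*\in\{0,1\}$ with $\sum_{u\le s}|\phi(y_u)-x^*|\ge s/2$, and choose $y^*$ with $\phi(y^*)=x^*$. Cut $\{1,\dots,s\}$ into at most $n$ consecutive blocks of length at most $h$. Let $P'$ be the law obtained from $y$ by overwriting each block with the constant $y^*$, independently with probability $1/2$.

Under $P'$, $X_u$ is independent of the outcomes up to time $u-h$. Hence $\mu_u=(\phi(y_u)+x^*)/2$ for $u\le s$, and $\mu_u=\phi(y_u)$ for $u>s$. On the path $y$ this gives $|D_t|\ge s/4$. That path has probability at least $2^{-n}>\delta$, so the radius must cover on it, and $t\varrho_t\ge s/4$.
\end{proof}

\end{document}
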